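# How Far Can Few-Shot Examples Add Up? Sharp Limits on Function Vectors Formed by Reweighting Ambiguous Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Function vectors (FVs) in language models appear to be weighted sums of per-example vectors, which context improves mainly by changing the weights. We determine the limits of this mechanism when one example is asymptotically uninformative about the task but $n$ i.i.d. examples identify it. There are $K$ equally likely tasks and $H$ heads. Values have norm at most one, lie in any dimension, and depend only on their own example. Attention may depend arbitrarily on the whole prompt. A model succeeds if its FV lands within $\theta/\Lambda$ of a vector assigned to the task, where these vectors are $1/\Lambda$-separated and $\theta<1/\sqrt2$. For fixed $n,H,d,\theta$ and $\Lambda^{d-1}\ll K\ll\Lambda^d$, we find the limit of the optimal success probability. With one head it is $\Pr[\mathrm{Bin}(n-1,\frac12)\ge d]$. With $H\ge2$ heads it is one if $d\le H(n-1)$ and zero otherwise. Contextualized values succeed in all these regimes, even under uniform attention. The results concern task-specific vectors and do not bound the accuracy of arbitrary nonlinear readouts.

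## 1 Introduction

In in-context learning (ICL), a language model often summarizes its demonstrations in a *function vector* that can be reused on new queries (Hendel et al., 2023; Todd et al., 2024). Bakalova et al. (2025) distinguish two stages of this computation: examples first read earlier examples (**contextualization**) and are then pooled (**aggregation**).

Wang et al. (2026) study how the stages interact. In their experiments the FV is close to a linear combination of per-example vectors, and contextualization helps more reliably through the Query–Key (QK) pathway than through Values (V). They also prove that, for two tasks, a regularized one-head model forms one vector per task by attending to unambiguous examples.

That solution needs an example that reveals the task by itself. Many task families have none. A point lies on many lines, although two points determine a line. Can reweighting still assemble one vector per task? Contextualized attention can work out the task from the whole prompt, and the values can use unlimited dimension, so there is no evident bottleneck.

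We answer this question for *diffuse* families, in which the correlation between the task and one example vanishes while the prompt identifies the task. Our contributions are:

1. For diffuse families with fixed numbers of shots and heads, we compute the optimal limiting success probability in each cell of the QK/V design of Wang et al., away from the critical scales $K\asymp\Lambda^d$. Reweighting alone follows a binomial law with one head and a zero–one law with several. (Section 3)

2. When that correlation is small enough, reweighting a prompt's own examples approximates a task vector essentially no better than reweighting unrelated examples. This holds uniformly in the dimension and in the required precision. (Section 4)

3. For affine maps modulo a prime, two examples identify the task with high probability. Yet with a fixed number of heads, reweighting needs $\Omega(\log K/\log 2\Lambda)$ examples to form a task-specific FV. This is tight for $\log K\le\Lambda\le K$. (Section 5)

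## 2 Background and Preliminaries

### 2.1 Tasks and Ambiguity

Let $\mathcal Z$ be a finite set of examples $z=(x,y)$. Each task $t\in[K]$ is a distribution $P_t$ on $\mathcal Z$, and $\bar P=K^{-1}\sum_tP_t$. We draw $T$ uniformly and then draw $Z=(Z_1,\dots,Z_n)$ i.i.d. from $P_T$. The ICL query $x_{n+1}$ is independent of $(T,Z)$.

A sequence of examples *identifies* a task if no other task gives it positive probability. Let $\iota$ be the probability that $Z$ fails to identify $T$.

We measure what one example reveals by the *maximal correlation* $\rho$ (Rényi, 1959). Writing $Pg$ for the mean of $g$ under $P$, this is the least number such that
$$
\mathbb E\,(P_Tg-\bar Pg)^2\le\rho^2\operatorname{Var}_{\bar P}(g)\qquad\text{for all }g:\mathcal Z\to\mathbb R .
$$
In particular,
$$
\mathbb E\,|P_T(A)-\bar P(A)|\le\rho\sqrt{\bar P(A)}\qquad\text{for all }A\subseteq\mathcal Z. \tag{1}
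$$
A sequence of families is **diffuse** if $K\to\infty$, $\rho\to0$ and $\iota\to0$.

**Affine tasks.** For a prime $q$, take the $K=q^2$ maps $x\mapsto ax+b$ on $\mathbb F_q$, with uniform inputs. Two distinct inputs identify the task, so $\iota=q^{1-n}$. The labels $T(x)$ are uniform and pairwise independent, so
$$
\operatorname{Var}(P_Tg)=q^{-2}\sum_x\operatorname{Var}g(x,T(x))\le q^{-1}\operatorname{Var}_{\bar P}(g).
$$
Hence $\rho\le K^{-1/4}$, and these families are diffuse for every $n\ge2$.

### 2.2 Contextualized and Uncontextualized Pathways

The FV is the summed output of $H$ heads,
$$
v=\sum_{h=1}^H\sum_{i=1}^n a_{h,i}\,\psi_{h,i},\qquad\|\psi_{h,i}\|\le1 .
$$
Each $a_h$ is a probability vector. The values lie in a Euclidean space $E$ of any finite dimension, which may grow with $K$. Each pathway has two settings.

| | Uncontextualized (0) | Contextualized (1) |
|---|---|---|
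| **QK** | $a_{h,i}\propto\exp\alpha_h(x_{n+1},z_i)$, with finite logits | $a_h$ is any function of the whole prompt |
| **V** | $\psi_{h,i}=\psi_h(z_i)$ | $\psi_{h,i}$ is any function of $z_1,\dots,z_i$ |

With one head, setting $(0,0)$ is the attention layer in the theorem of Wang et al., apart from their use of infinite logits. Setting $(1,0)$ allows every possible reweighting of fixed per-example vectors.

### 2.3 Evaluating a Function Vector

Fix a **gain** $\Lambda\ge1$ and a tolerance $\theta\in[0,1/\sqrt2)$, and put $\delta=1/\Lambda$. Define
$$
F(\mathrm{QK},\mathrm V)=\sup\ \Pr\big[\|v-u_T\|\le\theta\delta\big].
$$
The supremum runs over $E$, over all models in the given setting, and over all *task vectors* $u_1,\dots,u_K\in E$ with pairwise distances at least $\delta$. The case $\theta=0$ asks for an FV that depends on the task alone, as in the two-task solution of Wang et al.

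The gain is the quantity their regularizer controls. Suppose values have norm at most $M$, the readout is $L$-Lipschitz, and any two task vectors produce outputs at distance at least one on some query. After division by $M$, the task vectors are $1/(LM)$-separated. Their penalty $\tau M^2+\eta L$, minimized over rescalings, equals $3(\tau\eta^2/4)^{1/3}(LM)^{2/3}$. Thus $\Lambda$ plays the role of $LM$.

## 3 One head obeys a binomial law, and several heads obey a threshold

Write
$$
W(n,d)=\Pr[\mathrm{Bin}(n-1,\tfrac12)\ge d]=2^{1-n}\sum_{j\ge d}\binom{n-1}{j}.
$$

**Theorem 1.** *Fix integers $n\ge2$, $H\ge1$, $d\ge1$, and fix $\theta\in[0,1/\sqrt2)$. Consider a diffuse sequence of families, with gains satisfying $\Lambda^{d-1}=o(K)$ and $K=o(\Lambda^d)$. Then*
$$
F(0,0)\to0,\qquad F(0,1)\to1,\qquad F(1,1)\to1,
$$
*and*
$$
F(1,0)\ \longrightarrow\
\begin{cases}
W(n,d)&\text{if }H=1,\\
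1&\text{if }H\ge2\text{ and }d\le H(n-1),\\
0&\text{if }H\ge2\text{ and }d>H(n-1).
\end{cases}
$$

Appendix D proves the impossibility statements, and Appendix E gives matching constructions. The constructions hit $u_T$ exactly and ignore the query.

For example, take five shots and $\Lambda=K^\beta$ with $1/\beta$ not an integer. The limits of $F(1,0)$ are:

| $d=\lceil1/\beta\rceil$ | 1 | 2 | 3 | 4 | 5–8 | $\ge9$ |
|---|---|---|---|---|---|---|
| One head | 15/16 | 11/16 | 5/16 | 1/16 | 0 | 0 |
| Two heads | 1 | 1 | 1 | 1 | 1 | 0 |

**One head.** The FV lies in the convex hull of $n$ values. That hull must surround a target in $d$ dimensions, and $W(n,d)$ is the largest probability with which i.i.d. points can do so. The limit is at least $1/2$ exactly when $d\le\lfloor n/2\rfloor$.

**Several heads.** A second head roughly quadruples the attainable exponent. We place the two heads' values at interlacing points of a moment curve, so that their contributions can cancel on almost every prompt. All $H(n-1)$ degrees of freedom in the attention weights then become usable.

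## 4 A prompt's own examples are no better than unrelated ones

With uncontextualized values, the FVs that reweighting can produce form the Minkowski sum
$$
C(z)=\sum_{h=1}^H\operatorname{conv}\{\psi_h(z_1),\dots,\psi_h(z_n)\}.
$$
This set has dimension at most $H(n-1)$. That fact alone limits nothing, because the set moves with the prompt and can move toward $u_T$. With unambiguous examples it does exactly that. The next theorem rules out such movement when $\rho$ is small.

Let $Z'=(Z'_1,\dots,Z'_n)$ be i.i.d. from $\bar P$, independently of the task and the query.

**Theorem 2.** *For all $n,H$ and $\varepsilon\in(0,1)$ there is $\rho_0>0$ with the following property. For every family with $\rho\le\rho_0$, every Euclidean space, all vectors $\psi_h(z),u_t$ in it, and every $r\ge0$,*
$$
\Pr[\operatorname{dist}(u_T,C(Z))\le r]\le\Pr[\operatorname{dist}(u_T,C(Z'))\le(1+\varepsilon)r]+\varepsilon. \tag{2}
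$$
*For a model in setting $(0,0)$, the same holds with $C(\cdot)$ replaced by the single point $v(\cdot)$.*

The threshold $\rho_0$ does not depend on the dimension, the norms, or $r$. This uniformity is needed for Theorem 1, where $r$ may be far smaller than $\rho$. The proof is in Appendix C.

The comparison is modeled on the mismatched-dictionary control of Wang et al., which reconstructs an FV from the vectors of a different prompt.

## 5 How many demonstrations does reweighting need?

The obstruction persists when the number of shots grows.

**Theorem 3.** *Fix $H$ and $\theta<1/\sqrt2$. For affine tasks, let $n^*$ be the least $n\ge2$ with $F(1,0)\ge1/2$. There are constants $c,c'>0$, depending only on $H$ and $\theta$, such that:*

1. *$n^*\ge c\log K/\log(2\Lambda)$ for every $\Lambda\ge1$.*
2. *$n^*\le c'\log K/\log\Lambda$ whenever $K$ is large enough and $\log K\le\Lambda\le K$.*

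At bounded gain, reweighting therefore needs $\Omega(\log K)$ demonstrations. With both pathways contextualized, two demonstrations and gain one give success probability at least $1-1/q$. The proof is in Appendix F.

## 6 Discussion

**Implications for the theory of ICL.** The two-task theorem of Wang et al. obtains a task-specific FV from uncontextualized keys and values. Theorem 1 shows that this conclusion cannot extend to diffuse families. Granting attention full knowledge of the prompt repairs it only while $K$ is at most of order $\Lambda^{H(n-1)}$. With one head the repair is incomplete even then.

**Query–Key versus Value contributions.** Apply the Shapley decomposition of Wang et al. to our four optimal scores:
$$
\phi_{\rm QK}=\tfrac12\big[F(1,0)-F(0,0)+F(1,1)-F(0,1)\big],\qquad \phi_{\rm V}=F(1,1)-F(0,0)-\phi_{\rm QK}.
$$
Under Theorem 1, $\phi_{\rm QK}\to\frac12\lim F(1,0)\le\frac12$, and $\phi_{\rm V}$ receives the remainder. For $d>H(n-1)$, Values receive all the credit. This is compatible with their measurements, since their ambiguous prompts contain individually decisive examples. It suggests repeating the intervention on prompts that identify the task only jointly.

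## 7 Conclusion

For diffuse families, we determined how often reweighting fixed per-example vectors can produce a task-specific FV. Past an explicit threshold in the number of tasks, the values themselves must be contextualized.

**Limitations and future directions.** (1) Theorem 1 is asymptotic and leaves the critical scales $K\asymp\Lambda^d$ open. (2) Our constructions use unrestricted attention functions, and we make no claim that training finds them. (3) Our score measures proximity to a task vector, which is different from injection accuracy. (4) We do not know the optimal law when each logit sees only a prefix of the examples.

## A FAQ

1. *Does the result say that uncontextualized models cannot solve these tasks?*

   No. One-hot values and uniform attention produce the histogram of the prompt. Distinct histograms are at least $\sqrt2/n$ apart. By Kirszbraun's extension theorem, an $n$-Lipschitz readout can return the correct one-hot label on every identifying prompt. Such a model solves the task without having one vector per task.

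2. *Can the tolerance be increased?*

   No. For $\theta\ge1/\sqrt2$, the choice $v=0$ and $u_t=\delta e_t/\sqrt2$ succeeds without reading the prompt.

3. *What if uncontextualized values also know their position?*

   Theorem 2 and the failure for $d>H(n-1)$ keep the same proofs, because Lemma 4 allows a different map at each position. The binomial law does use position-independent values.

## B Further Discussion of Related Work

**(1) Limits of task vectors.** The closest work is Wang et al. (2026), whose model and factorial design we adopt. Dong et al. (2025) derive a rank-one limitation of injected task vectors in linear attention. Yan et al. (2026) give a packing obstruction for representations confined near a fixed low-dimensional subspace. Our bounds assume no such subspace.

**(2) Limits of attention pooling.** Hsu and Xu (2026) prove head-count lower bounds when each logit depends on a single token. Raj and Reddy (2026) study adaptive pooling under a dimension budget. We allow both whole-prompt logits and unbounded dimension.

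**(3) Geometric tools.** The formula $W(n,d)$ is due to Wendel (1962), and its extremality to Wagner and Welzl (2001). Fox et al. (2012) use semialgebraic regularity to transfer geometric properties to quasirandom hypergraphs. Lemma 4 follows that idea, and its first step is a version of the halfspace containers of Braverman et al. (2019). Johnson–Lindenstrauss projection, Rankin's packing bound, and alternating Radon partitions on the moment curve are classical. Our contributions are the dimension-free comparison in Theorem 2 and the matching limits for attention.

## C Proof of Theorem 2

The idea is to project to a bounded dimension, where the relevant event is semialgebraic. Such events can be approximated using boundedly many test sets, and (1) controls each test set.

We use the ε-net theorem (Haussler and Welzl, 1987). For a class of VC dimension $k$, an i.i.d. sample of size $O((k/\varepsilon)\log(2/\varepsilon))$ meets every member of measure at least $\varepsilon$, with probability at least $3/4$.

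**Lemma 4.** *Let $\Gamma\subseteq\mathbb R^k\times(\mathbb R^m)^n$ be semialgebraic. There is a function $\omega_\Gamma$, with $\omega_\Gamma(\rho)\to0$ as $\rho\to0$, such that for every family and all maps $f:[K]\to\mathbb R^k$ and $g_i:\mathcal Z\to\mathbb R^m$,*
$$
\Big|\Pr\big[(f(T),(g_i(Z_i))_i)\in\Gamma\big]-\Pr\big[(f(T),(g_i(Z_i'))_i)\in\Gamma\big]\Big|\le\omega_\Gamma(\rho).
$$

*Proof.* **Step 1: halfspaces.** Let $\mu$ be a finitely supported probability measure on $\mathbb R^M$, and let $\varepsilon>0$. We construct a collection of sets, of size bounded in terms of $M$ and $\varepsilon$, such that every linear functional $\ell$ has members $B,U$ with
$$
B\subseteq\{\ell\ge0\}\subseteq B\cup U,\qquad\mu(U)\le\varepsilon. \tag{3}
$$

The sets $\{y:\min_j\ell_j(y)<0<\max_j\ell_j(y)\}$, formed from at most $M$ functionals, have VC dimension bounded in terms of $M$. Take an ε-net $S$ of bounded size for them, and add a basis of $\mathbb R^M$ to it.

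Given $\ell$, consider the cone of functionals that are nonnegative on $S\cap\{\ell\ge0\}$ and nonpositive on $S\cap\{\ell\le0\}$. There are at most $3^{|S|}$ such cones. Each is pointed because $S$ spans, and each has at most $2^{|S|}$ extreme rays. Fix a generator for every ray.

By Carathéodory's theorem, a nonzero $\ell$ is a positive combination of at most $M$ generators $\ell_j$ of its cone. Put
$$
B=\{\min_j\ell_j\ge0\},\qquad U=\{\min_j\ell_j<0<\max_j\ell_j\}.
$$
The inclusions in (3) hold. No two $\ell_j$ have strictly opposite signs at a point of $S$, so $U$ misses $S$ and $\mu(U)\le\varepsilon$. Only boundedly many pairs $(B,U)$ arise. For $\ell=0$, take $B=\mathbb R^M$ and $U=\emptyset$.

**Step 2: replacing one example.** Write $\Gamma$ as a Boolean combination of $R$ inequalities $Q\ge0$, with polynomials of degree at most $e$. Fix the task and all examples except the $i$-th. Let $A\subseteq\mathcal Z$ be the set of choices of that example for which the tuple lies in $\Gamma$.

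Then $A$ is a Boolean combination of $R$ conditions $\ell(y(z))\ge0$, where $y(z)$ lists the monomials of degree at most $e$ in $g_i(z)$. Apply Step 1 to the law of $y$ under $\bar P$. Replacing each halfspace by its set $B$ gives a set $A^\circ$ with $A\triangle A^\circ\subseteq U^\circ$ and $\bar P(U^\circ)\le R\varepsilon$. Here $U^\circ$ is the preimage of the union of the $R$ sets $U$.

Both $A^\circ$ and $U^\circ$ belong to a collection $\mathcal A_i$ of at most $N(\Gamma,\varepsilon)$ subsets of $\mathcal Z$. This collection does not depend on the variables we fixed. Therefore
$$
\begin{aligned}
|P_t(A)-\bar P(A)|&\le|P_t(A^\circ)-\bar P(A^\circ)|+P_t(U^\circ)+\bar P(U^\circ)\\
&\le2R\varepsilon+2\sum_{A'\in\mathcal A_i}|P_t(A')-\bar P(A')|.
\end{aligned}
$$
By (1), the last expression has mean at most $2R\varepsilon+2N\rho$ over $t$.

Given $T$, the examples are independent, so we may replace them one at a time. The lemma follows with $\omega_\Gamma(\rho)=\inf_{\varepsilon>0}2n\,(R\varepsilon+N(\Gamma,\varepsilon)\rho)$. ∎

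*Proof of Theorem 2.* Put $\lambda=\sqrt{1+\varepsilon}$, and let $G:E\to\mathbb R^D$ have independent $N(0,1/D)$ entries. On a fixed $k$-dimensional subspace, its singular values lie within $\sqrt{k/D}+s$ of one with probability at least $1-2e^{-Ds^2/2}$ (Davidson and Szarek, 2001).

We can therefore choose $D=O_{H,\varepsilon}(n)$ so that, on any fixed subspace of dimension at most $nH+1$,
$$
\lambda^{-1}\|y\|\le\|Gy\|\le\lambda\|y\|\quad\text{for all }y \tag{4}
$$
with probability at least $1-\varepsilon/3$. We apply this to the span of $u_T$ and the $nH$ values in a prompt.

By the Tarski–Seidenberg theorem, the condition $\operatorname{dist}(u,C)\le s$ in $\mathbb R^D$ is semialgebraic in $u$, $s$ and the values. It defines a set $\Gamma$ depending only on $n,H,D$. Choose $\rho_0$ so that $\omega_\Gamma(\rho)\le\varepsilon/3$ for $\rho\le\rho_0$. Apply (4), then Lemma 4 conditionally on $G$, then (4) again:
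$$
\begin{aligned}
\Pr[\operatorname{dist}(u_T,C(Z))\le r]
&\le\Pr[\operatorname{dist}(Gu_T,GC(Z))\le\lambda r]+\varepsilon/3\\
&\le\Pr[\operatorname{dist}(Gu_T,GC(Z'))\le\lambda r]+2\varepsilon/3\\
&\le\Pr[\operatorname{dist}(u_T,C(Z'))\le\lambda^2r]+\varepsilon .
\end{aligned}
$$

In setting $(0,0)$, condition on the query and append the numbers $\exp\alpha_h(x_{n+1},z)$ to the projected values of $z$. Then $Gv$ is a rational function of these coordinates. The event is again semialgebraic, and the same argument applies after decreasing $\rho_0$. ∎

## D Proof of Theorem 1: Impossibility

Fix $\theta'>\theta$ and $\sigma>0$ with $\kappa=\theta'+\sigma<1/\sqrt2$. Take any $\varepsilon\in(0,1)$ with $(1+\varepsilon)\theta\le\theta'$. All estimates below are uniform over models.

### D.1 Counting task vectors

A ball of radius $\kappa\delta$ contains at most $J=1/(1-2\kappa^2)$ task vectors. Indeed, if it contains $k$ of them and has center $o$, then
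$$
k(k-1)\delta^2\le\sum_{s,t}\|u_s-u_t\|^2\le2k\sum_t\|u_t-o\|^2\le2k^2\kappa^2\delta^2 .
$$
Consequently:

$(\ast)$ *If a set is covered by $N$ balls of radius $\sigma\delta$, at most $JN$ task vectors lie within $\theta'\delta$ of it.*

We also use the volume bound: the intersection of a $k$-dimensional affine space with a ball of radius $R$ is covered by $(1+2R/r)^k$ balls of radius $r$.

In setting $(0,0)$, the point $v(Z')$ is independent of $T$. Theorem 2 and $(\ast)$ give $F(0,0)\le J/K+\varepsilon$ eventually. Hence $F(0,0)\to0$.

For setting $(1,0)$, define the event
$$
\mathcal R=\{\operatorname{dist}(u_T,C(Z'))\le\theta'\delta\}.
$$
By Theorem 2, the success probability is eventually at most $\Pr[\mathcal R]+\varepsilon$. The set $C(Z')$ is independent of $T$, has dimension at most $H(n-1)$, and lies in a ball of radius $H$. So $(\ast)$ gives
$$
\Pr[\mathcal R]\le\frac JK\Big(1+\frac{2H\Lambda}\sigma\Big)^{H(n-1)}. \tag{5}
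$$
If $d>H(n-1)$, this tends to zero because $\Lambda^{d-1}=o(K)$. This also settles $H=1$ with $d\ge n$, where $W(n,d)=0$.

### D.2 The binomial bound

Let $H=1$ and $d\le n-1$. We use the following result.

**Wendel–Wagner–Welzl theorem.** *For $n>d$ i.i.d. points from an absolutely continuous distribution on $\mathbb R^d$, the convex hull contains the origin with probability at most $W(n,d)$. Equality holds for distributions symmetric about the origin.*

For an arbitrary distribution, the bound still holds for the event that the origin is *interior* to the hull. This event is open, so we may add independent Gaussian noise, let its variance tend to zero, and apply Fatou's lemma.

The idea is that few tasks lie near hulls of only $d$ values. For every other reachable task, a random projection turns proximity into containment.

**Step 1: a large constant.** Let $G:E\to\mathbb R^d$ have independent standard Gaussian entries. Its restriction to a fixed subspace of dimension at most $d$ is almost surely injective. The law of that restriction depends only on the two dimensions. So there is $B=B(n,d,\varepsilon)$ such that, on any such subspace,
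$$
B^{-1/2}\|y\|\le\|Gy\|\le B^{1/2}\|y\|\quad\text{for all }y \tag{6}
$$
with probability at least $1-\varepsilon/(\binom nd+1)$.

**Step 2: discarding tasks near small hulls.** Fix $Z'$. Let $S$ be the union of the convex hulls of all choices of $d$ among its $n$ values. It is covered by $\binom nd(1+2\Lambda)^{d-1}$ balls of radius $\delta$.

Suppose $u_t$ is within $\theta'\delta$ of $C(Z')$ and within $B\delta$ of $S$. Then its nearest point in $C(Z')$ lies in one of these balls enlarged to radius $(B+2)\delta$. The intersection of $C(Z')$ with an enlarged ball is covered by $(1+2(B+2)/\sigma)^{n-1}$ balls of radius $\sigma\delta$. By $(\ast)$, there are only $O(\Lambda^{d-1})=o(K)$ such tasks.

Thus $\Pr[\mathcal R]\le\Pr[\mathcal E]+o(1)$, where
$$
\mathcal E=\{\operatorname{dist}(u_T,C(Z'))\le\delta\ \text{ and }\ \operatorname{dist}(u_T,S)>B\delta\}.
$$

**Step 3: projecting.** Put $X_i=\psi_1(Z_i')-u_T$, and condition on an outcome in $\mathcal E$. Apply (6) to the span of each choice of $d$ of the $X_i$, and to the span of the point of $\operatorname{conv}\{X_i\}$ nearest the origin. With probability at least $1-\varepsilon$ over $G$, both of the following hold:

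- The polytope $Q=\operatorname{conv}\{GX_i\}$ is within $\sqrt B\,\delta$ of the origin.
- Every hull of $d$ of the points $GX_i$ is at distance greater than $\sqrt B\,\delta$ from the origin.

Every boundary point of $Q\subseteq\mathbb R^d$ lies in a hull of at most $d$ of the points, by Carathéodory's theorem in a supporting hyperplane. If the origin were not interior to $Q$, its nearest point in $Q$ would be a boundary point. That contradicts the two statements, so the origin is interior.

Given $(T,G)$, the points $GX_i$ are i.i.d. Hence $(1-\varepsilon)\Pr[\mathcal E]\le W(n,d)$, and
$$
\limsup F(1,0)\le\frac{W(n,d)}{1-\varepsilon}+\varepsilon .
$$
Let $\varepsilon\to0$. ∎

## E Proof of Theorem 1: Constructions

### E.1 Contextualized values

Use one head with uniform attention, and give any other heads zero values. At the first position where the prefix identifies a task $t$, output $e_t\in\mathbb R^K$. Output zero at every other position.

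On identifying prompts, $v=e_T/n$. These vectors are $\sqrt2/n$-separated, and $\Lambda\to\infty$ because $K=o(\Lambda^d)$. Therefore $F(1,1)\ge F(0,1)\ge1-\iota$ eventually.

If QK is contextualized too, attend only to the last example and let its value be $e_T$ whenever the prompt identifies $T$. This succeeds with probability at least $1-\iota$ at gain one.

### E.2 Reduction to covering a ball

**Lemma 5.** *For a diffuse sequence and a fixed distribution $\pi$ on a finite set, there are maps $c$ from $\mathcal Z$ to that set such that the law of $(c(Z_1),\dots,c(Z_n))$ converges to $\pi^{\otimes n}$.*

*Proof.* If $z$ is possible under only one task, then $\bar P(z)\le1/K$. If it is possible under several, then $(z,\dots,z)$ identifies none of them, so $\iota\ge\mathbb E P_T(z)^n\ge\bar P(z)^n$. Thus the largest atom of $\bar P$ tends to zero.

We can therefore fill the classes of $c$ greedily so that their $\bar P$-masses tend to those of $\pi$. By (1), their $P_T$-masses converge in probability to the same limits. Conditional independence of the examples finishes the proof. ∎

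Suppose now that values in $\mathbb R^k$, with $k\ge d$, make $C(Z)$ contain a fixed ball of radius $r>0$ with probability at least $p-o(1)$. A maximal $\delta$-separated subset of that ball has at least $(r\Lambda)^k$ points, by volume. This eventually exceeds $K$, so we can choose all the task vectors inside the ball.

On an identifying prompt whose set $C(Z)$ contains the ball, let attention determine $T$ and choose weights giving $v=u_T$. Since $\iota\to0$, we obtain $\liminf F(1,0)\ge p$. It remains to construct the values.

### E.3 One head

Let $d\le n-1$, and take $Y_1,\dots,Y_n$ i.i.d. uniform in the unit ball of $\mathbb R^d$. By Wendel's formula, their hull contains the origin in its interior with probability $W(n,d)$. Given $\varepsilon>0$, there is therefore $r>0$ such that it contains the centered ball of radius $2r$ with probability at least $W(n,d)-\varepsilon$.

Round each point to a finite $r$-net of the unit ball. The support function of the hull changes by at most $r$ in each unit direction, so the rounded hull still contains the ball of radius $r$.

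Apply Lemma 5 to the law of a rounded point, and set $\psi_1(z)=c(z)$. Section E.2 gives $\liminf F(1,0)\ge W(n,d)-\varepsilon$.

### E.4 Two or more heads

Apply Lemma 5 to the uniform distribution on $[m]$. The classes $c_i=c(Z_i)$ are distinct with probability at least $1-n^2/m-o(1)$.

Write $\gamma_k(s)=(s,s^2,\dots,s^k)$. Work in
$$
\mathbb R^{2n-2}\oplus(\mathbb R^{n-1})^{H-2}=\mathbb R^{H(n-1)},
$$
with the last $H-2$ blocks indexed by $h=3,\dots,H$. For an example of class $c$, define
$$
\begin{aligned}
\psi_1&=\big(\gamma_{2n-2}(2c),\,-\gamma_{n-1}(c),\dots,-\gamma_{n-1}(c)\big),\\
\psi_2&=\big(-\gamma_{2n-2}(2c+1),\,0,\dots,0\big),\\
\psi_h&=\gamma_{n-1}(c)\text{ in block }h\text{ and zero elsewhere}\qquad(h\ge3).
\end{aligned}
$$
Divide all values by one constant, depending on $m,n,H$, so that their norms are at most one. We claim that the origin is interior to $C(Z)$ whenever the classes are distinct.

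**The origin is attained by positive weights.** Sort the $2n$ numbers $2c_i,\,2c_i+1$ as $s_1<\dots<s_{2n}$. They alternate between even and odd. The divided-difference coefficients $\lambda_j=\prod_{k\ne j}(s_j-s_k)^{-1}$ alternate in sign and satisfy
$$
\sum_j\lambda_js_j^e=0\qquad(0\le e\le2n-2). \tag{7}
$$
By the Vandermonde determinant, every solution of (7) is a multiple of $(\lambda_j)$.

The case $e=0$ shows that the $|\lambda_j|$ have the same sum over even nodes as over odd nodes. Divide by this sum. The even nodes then give a strictly positive probability vector $a_1$, and the odd nodes give $a_2$. By (7), the first block of $v$ vanishes. Taking $a_h=a_1$ for $h\ge3$ makes the other blocks vanish too.

**The map from weights to FVs is injective.** Let $(b_{h,i})$ be a perturbation with $\sum_ib_{h,i}=0$ for each $h$, and suppose it leaves $v$ unchanged. Place $b_{1,i}$ at the node $2c_i$ and $-b_{2,i}$ at the node $2c_i+1$. By the first block, these coefficients solve (7), so they are a multiple of $(\lambda_j)$.

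The $\lambda_j$ at even nodes all have the same sign, while $\sum_ib_{1,i}=0$. The multiple is therefore zero, and $b_1=b_2=0$. For $h\ge3$, block $h$ now gives $\sum_ib_{h,i}c_i^e=0$ for $0\le e\le n-1$. Hence $b_h=0$.

The weights have $H(n-1)$ degrees of freedom, which equals the ambient dimension. So the map is an affine isomorphism, and it sends a neighborhood of our positive weights onto a neighborhood of the origin. This proves the claim.

There are finitely many tuples of distinct classes, so one radius $r>0$ works for all of them. For $d\le H(n-1)$, Section E.2 gives $\liminf F(1,0)\ge1-n^2/m$. Letting $m\to\infty$ completes the proof of Theorem 1. ∎

## F Proof of Theorem 3

**Necessity.** We repeat the proof of Theorem 2, with rounding in place of Lemma 4. Fix $\varepsilon\in(0,1/4]$ such that $\theta'=(1+\varepsilon)\theta+3\varepsilon<1/\sqrt2$. Fix $\sigma$ and $J$ for this $\theta'$ as in Appendix D. Take $G$ as in (4), with $D=O(n)$. Implicit constants depend only on $H$ and $\theta$.

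Round each $G\psi_h(z)$ to an $(\varepsilon\delta/H)$-net of the ball of radius two in $\mathbb R^D$. Send points outside that ball to an arbitrary net point. The rounded values of an example take at most
$$
N=(1+4H\Lambda/\varepsilon)^{DH}\le(2\Lambda)^{O(n)}
$$
possible joint values. By (1) and Cauchy–Schwarz, the mean total variation distance between their laws under $P_T$ and $\bar P$ is at most $\rho\sqrt N$. Replacing $Z$ by $Z'$ thus changes the probability of any event about the task and the rounded values by at most $n\rho\sqrt N$.

When (4) holds for a prompt, its projected values lie in the ball of radius two. Rounding then moves $GC$ by at most $\varepsilon\delta$ in Hausdorff distance. Now project, round, replace the examples, undo the rounding, and undo the projection. The radius $\theta\delta$ grows to at most $\lambda(\lambda\theta+2\varepsilon)\delta\le\theta'\delta$. Together with (5), this gives
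$$
F(1,0)\le\varepsilon+n\rho\sqrt N+\frac JK\Big(1+\frac{2H\Lambda}\sigma\Big)^{H(n-1)}\le\frac14+(2\Lambda)^{O(n)}K^{-1/4}.
$$
If $F(1,0)\ge1/2$, then $n\log(2\Lambda)\ge c\log K$.

**Sufficiency.** Use one head and set the other heads' values to zero. Put $k=\lceil3\log K/\log\Lambda\rceil$. For large $K$, the assumption $\Lambda\ge\log K$ gives $2^k\le q$ and $k\le\log K\le\Lambda$.

Let $s(x)\in\{\pm1\}^k$ encode the last $k$ bits of $x\in\{0,\dots,q-1\}$, and set $\psi_1(x,y)=s(x)/\sqrt k$. Every sign vector has probability at least $2^{-k-1}$.

For uniform signs $s$ and a unit vector $w$, we have $\mathbb E\langle w,s\rangle^2=1$ and $\mathbb E\langle w,s\rangle^4\le3$. The Paley–Zygmund inequality and symmetry give $\Pr[\langle w,s\rangle\ge1/2]\ge3/32$. So each halfspace $\{y:\langle w,y\rangle\ge1/(2\sqrt k)\}$ contains $\psi_1(Z_i)$ with probability at least $3/64$.

By the ε-net theorem, $n=O(k)$ examples meet all these halfspaces with probability at least $3/4$. Their hull then contains the centered ball of radius $1/(2\sqrt k)$. For large $K$, this ball contains at least
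$$
\Big(\frac\Lambda{2\sqrt k}\Big)^k\ge\Lambda^{k/3}\ge K
$$
points that are $\delta$-separated. Choose the task vectors among them and attend as in Section E.2. The success probability is at least $3/4-1/q\ge1/2$. Finally, $\Lambda\le K$ gives $k=O(\log K/\log\Lambda)$. ∎
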